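# How Often Must a Meta-Bandit Be Retrained? A Waiting-Time Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta Thompson sampling for structured bandits (MTSS) is meant to be deployed by drawing its meta-parameter offline at a few retraining times and using each draw as a prior online. We determine what this costs in the Gaussian mixed-model semi-bandit. For every deterministic schedule, the worst-case Bayes regret equals an explicit one-dimensional waiting time, up to a factor $T^{o(1)}$. Let $\rho$ be the share of prior variance explained by the features. With $T^b$ retrainings, the best possible regret exponent is exactly

$$\alpha(\rho,b)=\Big(\sqrt{\rho(1-b)}-\sqrt{b(1-\rho)}\Big)_+^2 .$$

The doubling schedule suggested for MTSS has regret $T^{\rho+o(1)}$, which is nearly linear when the features are most informative. The loss comes from reusing the draw. With a new draw in every round, a number of model fits independent of $T$ suffices.

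## 1 Introduction

Hierarchical models make bandits with many items tractable by sharing information through item features. In the MTSS algorithm of Wan, Ge and Song (2022), the agent draws a meta-parameter $\tilde\gamma$ from its posterior, converts it into a prior for each item, and runs Thompson sampling (TS) with those priors.

Inference for $\gamma$ is the expensive step. Wan et al. therefore propose an *offline-training-online-deployment* variant, in which $\tilde\gamma$ is redrawn only at selected times, such as powers of two or once a week. Their simulations use this variant, but their theory covers only the algorithm that redraws in every round. *How often must the meta-parameter be redrawn, and when?*

Between retrainings, one part of the exploration noise is frozen while the other is renewed in every round. Better features enlarge the frozen part, so the regime in which meta-learning helps most also needs the most retraining.

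**Contribution.** First, we characterize the worst-case Bayes regret of every deterministic schedule up to a subpolynomial factor (Theorems 1 and 2). The upper bound allows arbitrary features and combinatorial action sets. To our knowledge, no upper or lower bound was known for this variant.

Second, we find the exact tradeoff between retraining and regret (Theorem 3). Polynomially spaced retraining attains it, and no trigger based on the observed data does better.

Third, we evaluate the two schedules suggested by Wan et al. Doubling costs $T^{\rho+o(1)}$. Retraining every $L$ rounds costs $L^{2\rho/(1+\rho)}T^{o(1)}$.

Finally, we give a remedy. Drawing afresh from a stored posterior recovers the regret bound of fully online MTSS with $\tilde O(d\log N)$ fits, for any horizon (Theorem 4).

## 2 Setup and Existing Approaches

There are $N\ge2$ items with features $x_i\in\mathbb R^d$. The action set $\mathcal A$ consists of at least two subsets of $[N]$, each of size at most $K$. We use the linear mixed model analyzed by Wan et al.:

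$$\gamma\sim\mathcal N(\mu,\Sigma),\qquad \theta_i\mid\gamma\sim\mathcal N(x_i^\top\gamma,\sigma_1^2),\qquad Y_{i,t}\mid\theta\sim\mathcal N(\theta_i,\sigma_2^2)\quad(i\in A_t).\tag{1}$$

All noise terms are independent, and $\mathcal H_t$ denotes the history before round $t$. Write $v(A)=\sum_{i\in A}v_i$, and let $A^*$ maximize $\theta(A)$ over $\mathcal A$. For $T\ge3$, the Bayes regret is

$$BR(T)=\sum_{t\le T}\mathbb E\Delta_t,\qquad \Delta_t=\theta(A^*)-\theta(A_t).$$

**Assumption 1.** $\|x_i\|\le1$ for every $i$.

**Assumption 2.** $0\prec\Sigma\preceq\lambda I$ and $\sigma_1,\sigma_2>0$.

An *instance* is a choice of $(\mathcal A,(x_i),\mu,\Sigma)$ satisfying these assumptions. *Worst-case regret* is the supremum of $BR(T)$ over instances. Unless stated otherwise, $c,C>0$ depend only on $(K,d,\lambda,\sigma_1,\sigma_2)$ and may change between lines. We put $\ell=\log(NT)$ and $\Gamma=d\log(1+N\lambda/\sigma_1^2)$.

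**Existing approaches.** With a new $\tilde\gamma$ in every round, Wan et al. give the bound $\tilde O(K\sqrt{Td}+\sqrt{NTK})$, uniformly over instances. Their argument rests on probability matching: given everything that has happened so far, $A_t$ and $A^*$ have the same law. This fails once a draw is reused.

## 3 General Framework

### 3.1 MTSS with a retraining schedule

A schedule $\mathcal T$ is a sequence $1=\tau_1<\tau_2<\cdots$. *Epoch* $k$ consists of rounds $\tau_k,\dots,\tau_{k+1}-1$, and $k(t)$ is the epoch containing round $t$.

> **Algorithm 1.** In round $t$:
> 1. If $t=\tau_k$, draw $\tilde\gamma_k\sim\mathbb P(\gamma\mid\mathcal H_{r_k})$.
> 2. Draw $\tilde\theta_t\sim\mathbb P(\theta\mid\mathcal H_t,\gamma=\tilde\gamma_{k(t)})$.
> 3. Play $A_t\in\arg\max_{A\in\mathcal A}\tilde\theta_t(A)$.

The variant of Wan et al. has $r_k=\tau_k$. We allow any *fitting time* $r_k\le\tau_k$ determined by $\mathcal H_{\tau_k}$, so that fitting and drawing can be studied separately.

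### 3.2 The feature share and the waiting time

The *feature share* of an instance is

$$\frac{\Lambda}{\Lambda+\sigma_1^2},\qquad\text{where}\quad \Lambda=\max_{A\in\mathcal A}\lambda_{\max}\big((x_i^\top\Sigma x_j)_{i,j\in A}\big)\le K\lambda .$$

It is the largest fraction of prior variance that $\gamma$ explains in a linear combination of the items of one action.

Let $\rho\in(0,1)$, and let $Z,\xi_1,\xi_2,\dots,\eta_1,\eta_2,\dots$ be independent standard normals. Define

$$X_t=\sqrt\rho\,\xi_{k(t)}+\sqrt{1-\rho}\,\eta_t,\qquad P_t=\mathbb P\Big(\max_{u\le t}X_u<Z\Big),\qquad W_\rho(\mathcal T,T)=\sum_{t\le T}P_t .$$

Think of $Z$ as the standardized value of an untried action and of $X_t$ as its sampled value. Then $W_\rho$ is the expected number of rounds, capped at $T$, before the first optimistic sample. Note that $W_\rho\ge P_1=1/2$. With a draw in every round, $P_t=1/(t+1)$ and $W_\rho\sim\log T$.

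### 3.3 Rare fitting with frequent drawing

The posterior covariance $\Sigma_t$ of $\gamma$ depends only on the pull counts (Appendix A). Put $\nu=1/(4\log(e+\Gamma))$.

> **Algorithm 2.** Start with $r=1$. In round $t$, refit (set $r=t$) if $\det\Sigma_r>e^\nu\det\Sigma_t$. Draw a new $\tilde\gamma\sim\mathbb P(\gamma\mid\mathcal H_r)$, and use it in steps 2 and 3 of Algorithm 1.

## 4 Examples

We give the intuition for three schedules. The resulting exponents are proved in Theorem 3.

### 4.1 Periodic retraining

During a first epoch of length $L$, the largest sample is about $\sqrt\rho\,\xi_1+\sqrt{2(1-\rho)\log L}$. Since $Z-\sqrt\rho\,\xi_1$ has variance $1+\rho$, the whole epoch is lost with probability about $L^{-(1-\rho)/(1+\rho)}$. This costs $L^{2\rho/(1+\rho)}$.

### 4.2 Doubling

With $\tau_k=2^{k-1}$, there are enough long epochs that one of them has a typical $\xi_k$, but too few for any $\xi_k$ to be of order $\sqrt{\log T}$. The largest sample is about $\sqrt{2(1-\rho)\log T}$, which $Z$ exceeds with probability about $T^{\rho-1}$.

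### 4.3 Polynomial spacing

With $\tau_k=\lceil k^{1/b}\rceil$, there are about $T^b$ epochs of length about $T^{1-b}$. For $b\le\rho$, the best round of the best epoch reaches

$$\Big(\sqrt{\rho b}+\sqrt{(1-\rho)(1-b)}\Big)\sqrt{2\log T}=\sqrt{2(1-\alpha(\rho,b))\log T}.\tag{2}$$

At $b=\rho$ this matches the maximum of $T$ independent samples, and further draws no longer improve the exponent.

## 5 Theory

We start with a bound for every instance and every schedule.

**Theorem 1 (General regret bound).** *Suppose the feature share is at most $\rho\in(0,1)$. For every deterministic schedule and every choice of fitting times, Algorithm 1 satisfies*

$$BR(T)\le\exp\!\Big(C\sqrt{\ell\log(N\ell)}\Big)\,W_\rho(\mathcal T,T).$$

*If $\mathcal A$ is the set of bases of a matroid, $\Lambda$ may be replaced by $\max_i x_i^\top\Sigma x_i$ in the definition of the feature share.*

The prefactor is $T^{o(1)}$ whenever $N=T^{o(1)}$. The fitting times do not appear in the bound.

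**Theorem 2 (Matching lower bound).**

*(a) Let $N\ge2K$ and $\rho=K\lambda/(K\lambda+\sigma_1^2)$. For every deterministic schedule and every $T$, some instance with $\|\mu\|\le C\sqrt{\log T}$ has $BR(T)\ge e^{-C\sqrt{\log T}}\,W_\rho(\mathcal T,T)$.*

*(b) For every $\rho\in(0,1)$ and $\varepsilon>0$, there are model parameters and a single instance, with $\mu=0$ and feature share $\rho$, on which $BR(T)\ge cT^{-\varepsilon}W_\rho(\mathcal T,T)$ for all deterministic schedules and all $T$.*

Part (b) shows that the effect does not require a prior tuned to the horizon. Evaluating the waiting time gives the following.

**Theorem 3 (Retraining tradeoff).** *Fix $(N,K,d,\lambda,\sigma_1,\sigma_2)$ with $N\ge2K$, and let $\rho=K\lambda/(K\lambda+\sigma_1^2)$.*

*(a) Consider any rule that decides from $\mathcal H_t$ whether to draw in round $t$ and always makes at most $B\le T$ draws. Its worst-case regret is at least $e^{-C\sqrt{\log T}}\,T^{\alpha(\rho,b)}$, where $b=\log(4B)/\log(4T)$.*

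*(b) As $T\to\infty$, the schedules of Section 4 have the following worst-case regret.*

| Schedule | Number of draws | Worst-case regret |
|---|---|---|
| Polynomial, $b\in(0,1]$ | $\lfloor T^b\rfloor$ | $T^{\alpha(\rho,b)+o(1)}$ |
| Doubling | $1+\lfloor\log_2T\rfloor$ | $T^{\rho+o(1)}$ |
| Period $L\le T$ | $\lceil T/L\rceil$ | $L^{2\rho/(1+\rho)}\,T^{o(1)}$ |

Three thresholds follow.

- Doubling has regret exponent at most $1/2$ exactly when $\rho\le1/2$.
- For $\rho>1/2$, exponent $1/2$ is attainable exactly when $b\ge\frac12-\sqrt{\rho(1-\rho)}$.
- Subpolynomial regret is attainable exactly when $b\ge\rho$.

For example, take $K=10$ and $\lambda=\sigma_1^2$. Doubling then has exponent $10/11$, and about $T^{0.21}$ draws are needed to bring the exponent down to $1/2$. A constant period, as in the simulations of Wan et al., has exponent zero.

Our last result shows that the expensive operation can still be rare.

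**Theorem 4 (Rare fitting suffices).** *Algorithm 2 makes at most $1+4\Gamma\log(e+\Gamma)$ fits. With $\sigma^2=\sigma_1^2+\sigma_2^2$ and a universal constant $C$,*

$$BR(T)\le C\sqrt{\ell KT\Big[(K\lambda+\sigma^2)\Gamma+N\sigma^2\log\big(1+T\sigma_1^2/\sigma_2^2\big)\Big]}+2K\sqrt{\lambda+\sigma_1^2}.$$

This is $\tilde O(K\sqrt{Td}+\sqrt{NTK})$, the rate given for fully online MTSS. For fixed $N$, Theorem 1 also gives Algorithm 2 regret $T^{o(1)}$.

## 6 Related Work

**Meta and hierarchical bandits.** The closest work is Wan et al. (2022), which introduced the model and the deployment scheme. Basu et al. (2021), Hong et al. (2022) and Aouali et al. (2023) analyze hierarchical TS with a new posterior sample in each round. Kveton et al. (2021) keep one sampled prior throughout a task, but each task is a new problem. In our setting a neglected item persists across epochs.

**Under-exploration.** Polynomial or linear regret can result from the choice of prior (Honda and Takemura, 2014), approximate inference (Phan et al., 2019), or a misspecified variance (Fan and Glynn, 2021). Our lower bounds use the same mechanism, an event on which the best action is neglected. Here the model is correct and every draw is exact. Gore and Kalyanakrishnan (2026) show that local indices frozen between pulls cannot have polylogarithmic regret on all instances. We freeze only part of the randomness and obtain matching bounds for every schedule.

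**Rare updates.** Batched TS (Karpov and Zhang, 2021) samples from a stored posterior, while lazy posterior sampling (Abbasi-Yadkori and Szepesvári, 2014) keeps the entire sample. Theorem 4 adapts the determinant trigger and mixture martingale of Abbasi-Yadkori et al. (2011).

**Borrowed tools.** Expression (2) is the ground-state value of the two-level generalized random energy model (Derrida, 1985). Lemma 1 follows the optimism argument of Agrawal and Goyal (2017). Lemma 2 uses the prior-posterior ratio martingale of Waudby-Smith and Ramdas (2020). The main new step is the reduction of the adaptive combinatorial problem to $W_\rho$ in Lemmas 3 and 4.

## 7 Discussion

Retraining in MTSS combines two operations with different requirements. The number of fits can be bounded independently of the horizon. The number of draws must be $T^{\rho-o(1)}$ if the worst-case regret is to stay subpolynomial.

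The results have three limitations. The lower bounds come from rare events, in instances where some direction of $\gamma$ is observed only through the neglected action, so typical runs may look much better. The exponents are for fixed $K$ and $d$, and the prefactor in Theorem 1 is not optimized. Finally, we treat only model (1), and leave open the Beta models that Wan et al. use for ranking and assortment.

## Appendix A: Algorithm Details

Let $n_t(i)$ be the number of pulls of item $i$ before round $t$, and let $\bar Y_{i,t}$ be their average reward (zero if there are none). Put

$$w(n)=\frac{\sigma_2^2}{\sigma_2^2+n\sigma_1^2},\qquad s(n)=\sigma_1\sqrt{w(n)},$$

and write $w_{i,t},s_{i,t}$ for their values at $n_t(i)$.

Let $\mathcal F_t$ be generated by $\mathcal H_t$ and the policy's randomness up to and including the choice of $A_t$. The following conjugate formulas hold under any policy, given either $\mathcal H_t$ or $\mathcal F_t$, and hence also at bounded stopping times.

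Given $\gamma$ in addition, the $\theta_i$ are independent normals with variances $s_{i,t}^2$ and means

$$m_{i,t}(\gamma)=w_{i,t}x_i^\top\gamma+(1-w_{i,t})\bar Y_{i,t}.$$

The posterior of $\gamma$ is $\mathcal N(\hat\gamma_t,\Sigma_t)$, with density $p_t$, where

$$\Sigma_t^{-1}=\Sigma^{-1}+\sum_i\frac{n_t(i)}{\sigma_2^2+n_t(i)\sigma_1^2}x_ix_i^\top .\tag{3}$$

In particular, $\Sigma_t\preceq\Sigma$ and $\det\Sigma\le e^\Gamma\det\Sigma_t$.

The draws of Algorithm 1 can be written as

$$\tilde\gamma_k=\hat\gamma_{r_k}+\Sigma_{r_k}^{1/2}\zeta_k,\qquad \tilde\theta_{i,t}=m_{i,t}(\tilde\gamma_{k(t)})+s_{i,t}\eta_{i,t},$$

with independent standard Gaussian $\zeta_k\in\mathbb R^d$ and $\eta_{i,t}\in\mathbb R$. Let the $j$th pull of item $i$ return $\theta_i+\sigma_2g_{i,j}$. With $n=n_t(i)$,

$$\frac{\tilde\theta_{i,t}-\theta_i}{s_{i,t}}=\sqrt{w(n)}\,\frac{x_i^\top\tilde\gamma_{k(t)}-\theta_i}{\sigma_1}+\sqrt{1-w(n)}\,\frac{\sum_{j\le n}g_{i,j}}{\sqrt n}+\eta_{i,t},\tag{4}$$

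where the middle term is zero for $n=0$.

## Appendix B: Preliminary and Definitions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Define

$$q_L(y)=\mathbb P\Big(\sqrt\rho\,\xi_1+\sqrt{1-\rho}\max_{u\le L}\eta_u<y\Big),\qquad F_t(y)=\mathbb P\Big(\max_{u\le t}X_u<y\Big).$$

If epoch $k$ has $L_k\ge1$ rounds in $[t]$, then $F_t=\prod_kq_{L_k}$. Also, $P_t=\mathbb EF_t(Z)\ge\bar\Phi(y)F_t(y)$ for every $y$.

**Tails.** For $y,\delta\ge0$,

$$\frac{c\,e^{-y^2/2}}{1+y}\le\bar\Phi(y)\le e^{-y^2/2},\qquad \bar\Phi(y+\delta)\le e^{-\delta^2/2}\bar\Phi(y),\qquad \mathbb P(\chi^2_m\ge y^2)\le C_m(1+y)^me^{-y^2/2}.$$

**Slepian's inequality (1962).** For centered, unit-variance Gaussians with a common correlation, the probability that all lie below $y$ is nondecreasing in that correlation.

**Gaussian isoperimetry (Borell, 1975).** Let $f$ be a 1-Lipschitz function of a standard Gaussian vector, and let $q(y)=\mathbb P(f<y)$. Then $\Phi^{-1}(q(y+\delta))\ge\Phi^{-1}(q(y))+\delta$ for $\delta\ge0$. This applies to $q_L$ and gives

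$$q_L(y)\ge\tfrac12\ \Longrightarrow\ 1-q_L(y+\delta)\le e^{-\delta^2/2}(1-q_L(y)),\tag{5}$$

$$q_L(y+\delta)\le\tfrac12\ \Longrightarrow\ q_L(y)\le e^{-\delta^2/2}q_L(y+\delta).\tag{6}$$

**Shifts.** If an event in independent standard normals has probability at least $1/2$, its translate by a finitely supported vector $h$ has probability at least $\bar\Phi(\|h\|)$. This follows from the Neyman–Pearson lemma.

## Appendix C: Main Proof

### C.1 Proof for Theorem 1

**Roadmap.** *We split time at the moment when every item of $A^*$ has been pulled about $\ell$ times. Afterwards the frozen draw has little influence (Lemma 1). Before that moment, each sufficiently optimistic round pulls a rarely seen item, and this can happen only $O(N\ell^2)$ times. Lemma 2 bounds how much optimism is needed, and Lemma 3 bounds how often an epoch supplies it. These two quantities are dependent, and Lemma 4 separates them by a change of policy.*

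Define

$$V_k=\max_i\frac{|x_i^\top\tilde\gamma_k-\theta_i|}{\sigma_1},\qquad U_i=\max_{1\le n\le T}\frac{|\sum_{j\le n}g_{i,j}|}{\sqrt n}.$$

Let $\Xi$ be the maximum of all $V_{k(t)}$, $U_i$ and $|\eta_{i,t}|$ over $i\in[N]$ and $t\le T$. We have

$$\sigma_1V_k\le\max_{i,\,r\le T}|x_i^\top(\hat\gamma_r-\mu)|+\sqrt\lambda\|\zeta_k\|+\max_i|\theta_i-x_i^\top\mu|.$$

Each $x_i^\top(\hat\gamma_r-\mu)$ is a conditional expectation of a centered normal with variance at most $\lambda$, so it is sub-Gaussian. A union bound gives $\mathbb P(\Xi>y)\le CNTe^{-cy^2}$.

Choose $\beta=C\sqrt\ell\ge2$ so that $\mathcal E=\{\Xi\le\beta\}$ satisfies $\mathbb E[\Xi;\mathcal E^c]\le1/T$. In particular, $\mathbb P(\mathcal E)\ge1/2$. By (4) and $\tilde\theta_t(A_t)\ge\tilde\theta_t(A^*)$,

$$|\tilde\theta_{i,t}-\theta_i|\le3\Xi s_{i,t},\qquad \Delta_t\le3\Xi\big(s_t(A^*)+s_t(A_t)\big)\le6K\sigma_1\Xi,\tag{7}$$

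where $s_t(A)=\sum_{i\in A}s_{i,t}$.

Let $n_0$ and $n_1$ be the least integers with

$$w(n_0)\le\beta^{-2},\qquad s(n_1)\le\frac{s(n_0)}{7K\beta}.$$

Then $n_0<n_1\le C\ell^2$. We use the following terms.

- Round $t$ is *early* if $n_t(i)<n_0$ for some $i\in A^*$, and *late* otherwise. The early rounds form an initial segment.
- Item $i$ is *light* in round $t$ if $n_t(i)<n_1$.
- Round $t$ is *productive* if $A_t$ contains a light item. At most $M=Nn_1$ rounds are productive.

**Lemma 1.** $\sum_{t\le T}\mathbb E[\Delta_t;\mathcal E,\ t\text{ late}]\le N^Ce^{C\sqrt\ell}$.

For a fixed set $A$ with $|A|\le K$, let $D_u$ be its set of light items in round $u$. Put

$$Q_r=(\gamma-\hat\gamma_r)^\top\Sigma_r^{-1}(\gamma-\hat\gamma_r),\qquad G_{i,u}=\frac{\theta_i-m_{i,u}(\gamma)}{s_{i,u}},\qquad Z_A=\max_{r\le u\le T}\Big(Q_r+\sum_{i\in D_u}G_{i,u}^2\Big)^{1/2}.$$

**Lemma 2.** *Under every policy, $\mathbb P(Z_A\ge z)\le Cn_1e^{\Gamma/2}(1+z)^{K+d+2}e^{-z^2/2}$ for all $z\ge0$.*

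**Lemma 3.** *Let $\delta=\sqrt{2\log(2M)}+\sqrt{2d}$. Fix $y\ge0$, $L\ge1$, $\rho'\in[0,\rho]$ and a unit vector $\mathbf e\in\mathbb R^d$. For independent standard Gaussians $\zeta\in\mathbb R^d$ and $\eta_1,\dots,\eta_L$, define*

$$J=\begin{cases}\mathbf 1\big\{\sqrt{\rho'}\,\mathbf e^\top\zeta+\sqrt{1-\rho'}\max_u\eta_u\ge y\big\},&q_L(y+3\delta)\ge\frac12,\\[3pt] \#\big\{u:\sqrt{1-\rho}\,\eta_u-\sqrt\rho\,\|\zeta\|\ge y\big\},&q_L(y+3\delta)<\frac12.\end{cases}$$

*Then $\mathbb Ee^{-J/M}\le q_L(y+4\delta)$.*

**Lemma 4.** *For $t\le T$, $\ \mathbb P(\mathcal E,\ t\text{ early})\le e^{C\sqrt{\ell\log(N\ell)}}\,(P_t+1/T)$. This also holds under the matroid hypothesis of Theorem 1.*

*Proof of Theorem 1.* By (7) and Lemma 1,

$$BR(T)\le6K\sigma_1+N^Ce^{C\sqrt\ell}+6K\sigma_1\beta\sum_{t\le T}\mathbb P(\mathcal E,\ t\text{ early}).$$

Apply Lemma 4, and use $W_\rho\ge1/2$ and $\log(N\ell)\le2\ell$. ∎

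### C.2 Proof for Theorem 2

**The instance.** Let $\mathcal A=\{A^\circ,A'\}$ consist of two disjoint sets. The set $A^\circ$ has $K_0\le K$ items with feature $(1,0,\dots,0)^\top$. The set $A'$ has $K$ items with feature $0$. Take $\Sigma=\lambda I$ and $\mu=(\mu_1,0,\dots,0)^\top$. The feature share is $\rho=K_0\lambda/(K_0\lambda+\sigma_1^2)$. Put $\omega^2=K_0^2\lambda+K_0\sigma_1^2$.

Consider the *idle path*, on which all draws are made as usual but $A'$ is always played. The algorithm follows this path until it first prefers $A^\circ$. Along it, the posterior of $\gamma$ equals the prior, so

$$\tilde\theta_u(A^\circ)=K_0\mu_1+\omega X_u,\qquad\theta(A^\circ)=K_0\mu_1+\omega Z.$$

Here $(X,Z)$ is independent of all variables attached to the items of $A'$. Let $\vartheta_u$ be the value of $\tilde\theta_u(A')$ on the idle path, and define

$$\mathcal S(a)=\{\theta(A')\le a+c_0\ \text{ and }\ \vartheta_u\ge a-c_0\text{ for all }u\ge1\}.$$

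Since $\vartheta_u\to\theta(A')$ almost surely, we can choose a constant $c_0$ with $\mathbb P(\mathcal S(0))\ge1/2$.

For each $i\in A'$, add $a/K$ to $\theta_i$, add $a/K$ to $\sigma_1\eta_{i,1}$, and add $a\sigma_2^2/(K\sigma_1^2)$ to $\sigma_2g_{i,1}$. After $n\ge1$ pulls, the posterior mean of $\theta_i$ is the sum of its rewards divided by $n+\sigma_2^2/\sigma_1^2$. The shift therefore raises $\theta(A')$ and every $\vartheta_u$ by exactly $a$. By the shift inequality, for $a\ge0$,

$$\mathbb P(\mathcal S(a))\ge\bar\Phi\Big(a\sqrt{(2\sigma_1^2+\sigma_2^2)/(K\sigma_1^4)}\Big).\tag{8}$$

**The regret.** Given $z\ge0$, suppose $a-K_0\mu_1=\omega z+c_0$, and put $c_1=(2c_0+1)/\omega$. On $\mathcal S(a)\cap\{\max_{u\le t}X_u<z\}$, the algorithm plays $A'$ in each of the first $t$ rounds. If also $Z\ge z+c_1$, then $\Delta_t\ge1$. By independence,

$$BR(T)\ge\mathbb P(\mathcal S(a))\,\bar\Phi(z+c_1)\sum_{t\le T}F_t(z).\tag{9}$$

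Let $z_T=\lceil\sqrt{2\log(4T)}\rceil$, so that $T\bar\Phi(z_T)\le1/4\le W_\rho/2$. Splitting $W_\rho=\sum_t\mathbb EF_t(Z)$ by the value of $\max(0,\lceil Z\rceil)$ gives

$$\frac{W_\rho}2\le\sum_{z=0}^{z_T}\bar\Phi(z-1)\sum_{t\le T}F_t(z).$$

Choose the $z$ with the largest summand. Since $\bar\Phi(z+c_1)\ge e^{-C\sqrt{\log T}}\bar\Phi(z-1)$ in this range, (9) yields

$$BR(T)\ge\mathbb P(\mathcal S(a))\,e^{-C\sqrt{\log T}}\,W_\rho .$$

For (a), take $K_0=K$, $a=0$ and $\mu_1=-(\omega z+c_0)/K$.

For (b), take $K_0=d=\sigma_1=\sigma_2=1$, $\lambda=\rho/(1-\rho)$, $\mu=0$ and $a=\omega z+c_0$. This instance does not depend on $z$. By (8), $\mathbb P(\mathcal S(a))\ge T^{-3/(K(1-\rho))}e^{-C\sqrt{\log T}}$. Any $K>3/(\varepsilon(1-\rho))$ proves the claim. ∎

### C.3 Proof for Theorem 3

**Part (a).** Use the instance of C.2 with $K_0=K$ and $a=0$. Condition on the variables attached to $A'$. The schedule along the idle path is then deterministic and has at most $B$ epochs. By a union bound, with conditional probability at least $1/2$,

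$$\xi_{k(u)}<\sqrt{2\log(4B)}\quad\text{and}\quad\xi_{k(u)}^2+\eta_u^2<2\log(4T)\qquad\text{for all }u\le T.$$

On the open set $\{y_1<\sqrt b,\ y_1^2+y_2^2<1\}$, the supremum of $\sqrt\rho\,y_1+\sqrt{1-\rho}\,y_2$ is $\sqrt{1-\alpha(\rho,b)}$. It is approached at $(\sqrt{b'},\sqrt{1-b'})$, where $b'=\min(b,\rho)$.

Hence $\max_{u\le T}X_u<z:=\sqrt{2(1-\alpha(\rho,b))\log(4T)}$ with conditional probability at least $1/2$. With $\mu_1=-(\omega z+c_0)/K$, the argument for (9) gives $BR(T)\ge T\bar\Phi(z+c_1)/4$. This proves (a).

**Part (b).** By Theorems 1 and 2(a), the worst-case regret of a deterministic schedule is $T^{o(1)}W_\rho$. We need one more lemma.

**Lemma 5.** *Let $\varepsilon\in(0,1)$. Suppose $j$ epochs each have at least $L$ rounds in $[t]$. Put $n=jL$ and $b=\log j/\log n$. If $n\ge2$ and $b\ge\varepsilon$, then $P_t\le C_\varepsilon n^{\alpha(\rho,b)-1+\varepsilon}$.*

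*Polynomial spacing.* For large $t$, the epochs with $t^b/4\le k\le t^b/2$ lie in $[t]$ and have length at least $c_bt^{1-b}$. Lemma 5 and the continuity of $\alpha$ give $P_t\le t^{\alpha(\rho,b)-1+o(1)}$. Summing gives the upper bound. The lower bound is (a).

*Doubling.* Fix $\varepsilon\in(0,1/2)$ and $a>0$ with $\bar\Phi(a)\le2^{-1-2/\varepsilon}$. For large $t$, at least $(\varepsilon/2)\log_2t$ epochs in $[t]$ have length at least $t^{1-\varepsilon}$. In each of them, $\xi_k\ge-a$ and $\max_u\eta_u\ge\sqrt{2(1-2\varepsilon)\log t}$ both hold, except with probability at most $2^{-2/\varepsilon}$. Epochs are independent, so

$$P_t\le\frac1t+\bar\Phi\Big(\sqrt{2(1-\rho)(1-2\varepsilon)\log t}-a\Big).$$

Since $\varepsilon$ is arbitrary, $W_\rho\le T^{\rho+o(1)}$. The lower bound is (a), because $\alpha(\rho,0)=\rho$.

*Period $L$.* Fix $\varepsilon\in(0,1)$. For $t\le L$,

$$P_t=\mathbb E\,\bar\Phi\Big(\sqrt{\tfrac{1-\rho}{1+\rho}}\,\max_{u\le t}\eta_u\Big).$$

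The maximum is below $\sqrt{2\log(2t)}$ with probability at least $1/2$. It is below $\sqrt{2(1-\varepsilon)\log t}$ with probability decaying faster than any power of $t$. Hence $P_t=t^{-(1-\rho)/(1+\rho)+o(1)}$, and the first epoch contributes $L^{2\rho/(1+\rho)}T^{o(1)}$ to $W_\rho$.

Rounds $L<t\le2LT^\varepsilon$ contribute at most $2LT^\varepsilon P_L$. For later rounds, apply Lemma 5 with $j=\lfloor t/L\rfloor\ge T^\varepsilon$. Here $n\ge t/2$, $n^{1-b}=L$ and $\alpha(\rho,b)\le\rho(1-b)$. So $P_t\le C_\varepsilon L^\rho T^\varepsilon/t$. Since $\rho\le2\rho/(1+\rho)$ and $\varepsilon$ is arbitrary, the claim follows. ∎

### C.4 Proof for Theorem 4

All constants in this proof are universal. Each refit lowers $\log\det\Sigma_r$ by more than $\nu$. By (3), there are at most $J_0=1+\Gamma/\nu$ fits.

**The stored posterior stays close.** In round $t$, let $r$ be the fitting time in use, and put

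$$S=\Sigma_r^{-1/2}\Sigma_t\Sigma_r^{-1/2}\preceq I,\qquad m=\Sigma_r^{-1/2}(\hat\gamma_t-\hat\gamma_r).$$

The trigger ensures $\operatorname{tr}(I-S)\le-\log\det S\le\nu$ and $S\succeq e^{-\nu}I$.

Hold $r$ equal to the $j$th fitting time, which is a stopping time. For $t\ge r$, $m$ is then a martingale with conditionally Gaussian increments whose covariances sum to $I-S$. Average the martingales $\exp(a^\top m-a^\top(I-S)a/2)$ over $a\sim\mathcal N(0,I/\nu)$. This gives

$$\mathcal M_{j,t}=\det\big(I+(I-S)/\nu\big)^{-1/2}\exp\big(\tfrac12m^\top(\nu I+I-S)^{-1}m\big).$$

Set $\mathcal M_{j,t}=0$ before the $j$th fit, so that $\mathbb E\mathcal M_{j,t}\le1$. While that fit is in use, $\mathcal M_{j,t}\ge e^{-1/2}e^{\|m\|^2/(4\nu)}$. Sum over $j$ and apply Jensen's inequality, using $4\nu\le1$. For the fit in use in round $t$, we obtain

$$\mathbb Ee^{\|m\|^2}\le(\sqrt eJ_0)^{4\nu}\le C.$$

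A Gaussian integral now gives

$$\mathbb E\int\frac{p_t^2}{p_r}=\mathbb E\Big[\det\big(S(2I-S)\big)^{-1/2}e^{m^\top(2I-S)^{-1}m}\Big]\le C.\tag{10}$$

**The regret in one round.** Put $\hat\sigma_{i,t}^2=s_{i,t}^2+w_{i,t}^2x_i^\top\Sigma_tx_i$ and $f_t(A)=\sum_{i\in A}\hat\sigma_{i,t}\le K\sqrt{\lambda+\sigma_1^2}$.

Given $\mathcal H_t$, the law of $(\gamma,\theta)$ has density $p_t/p_r$ with respect to the law of $(\tilde\gamma,\tilde\theta_t)$. By (10) and Cauchy–Schwarz, $\mathbb Ef_t(A^*)\le C\sqrt{\mathbb Ef_t(A_t)^2}$.

Also given $\mathcal H_t$, the variable $(\tilde\theta_{i,t}-\theta_i)/\hat\sigma_{i,t}$ is normal, with mean at most $e^{\nu/2}\|m\|$ in absolute value and variance at most $1+e^\nu$. Let $R_t$ be the largest absolute value of these $N$ variables. Then $\mathbb P(R_t>y)\le CNe^{-cy^2}$, so $\mathbb E(R_t-C\sqrt\ell)_+\le1/T$. Since $\Delta_t\le R_t(f_t(A^*)+f_t(A_t))$,

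$$\mathbb E\Delta_t\le C\sqrt{\ell\,\mathbb Ef_t(A_t)^2}+2K\sqrt{\lambda+\sigma_1^2}\,/\,T.\tag{11}$$

**Summation.** We use $y\le(1+y)\log(1+y)$ twice. First, $s(n)^2/s(n+1)^2=1+s(n)^2/\sigma_2^2$, so

$$\sum_{n<T}s(n)^2\le\sigma^2\log(1+T\sigma_1^2/\sigma_2^2).$$

Second, (3) gives $\Sigma_{t+1}^{-1}-\Sigma_t^{-1}=\sum_{i\in A_t}w_{i,t}^2x_ix_i^\top/(\sigma_2^2+s_{i,t}^2)$. Put $y_t=\sum_{i\in A_t}w_{i,t}^2x_i^\top\Sigma_tx_i\le K\lambda$. Then $\det\Sigma_t/\det\Sigma_{t+1}\ge1+y_t/\sigma^2$, so $\sum_ty_t\le(K\lambda+\sigma^2)\Gamma$. Together,

$$\sum_{t\le T}f_t(A_t)^2\le K\big[(K\lambda+\sigma^2)\Gamma+N\sigma^2\log(1+T\sigma_1^2/\sigma_2^2)\big].$$

Sum (11) over $t$ and apply Cauchy–Schwarz. ∎

## Appendix D: Proof of Lemmas

### D.1 Proof for Lemma 1

Let $\mathcal G_t$ be generated by $(\gamma,\theta,g)$, all draws before round $t$, and $\tilde\gamma_{k(t)}$. The event

$$\mathcal L_t=\{t\text{ late},\ V_{k(t)}\le\beta,\ \textstyle\max_iU_i\le\beta\}$$

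belongs to $\mathcal G_t$. Let $O_t$ be the event that $\eta_{i,t}\in[U_i+2,U_i+3]$ for all $i\in A^*$ and $\eta_{i,t}\le\beta$ for all other $i$. Then

$$\mathbb P(O_t\mid\mathcal G_t)\ge\pi_*:=\tfrac12\prod_{i\in A^*}\varphi(U_i+3).$$

On $\mathcal L_t\cap O_t$, the first term of (4) has absolute value at most one for $i\in A^*$. So $\tilde\theta_{i,t}-\theta_i\ge s_{i,t}$ for these items. Moreover, $\tilde\theta_{i,t}-\theta_i\le6\beta s_{i,t}$ for all items. Therefore

$$s_t(A^*)\le\tilde\theta_t(A^*)-\theta(A^*)\le\tilde\theta_t(A_t)-\theta(A_t)\le6\beta s_t(A_t).$$

It follows that $\pi_*\mathbf 1_{\mathcal L_t}s_t(A^*)^2\le36\beta^2\,\mathbb E[s_t(A_t)^2\mid\mathcal G_t]$. On every path, $\sum_ts_t(A_t)^2\le KN\sum_{n<T}s(n)^2\le CN\ell$. With (7), this gives

$$\sum_{t\le T}\mathbb E[\Delta_t^2;\mathcal E,\ t\text{ late}\mid\gamma,\theta,g]\le CN\ell^3\,\pi_*^{-1}\,\mathbf 1\{\textstyle\max_iU_i\le\beta\}.\tag{12}$$

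Cover $[1,T]$ by at most $C\ell^2$ intervals with endpoint ratio $1+\beta^{-2}$. Applying the exponential maximal inequality on each interval gives, for $0\le y\le\beta$,

$$\mathbb P(U_i\ge y)\le C\ell^2e^{-y^2/(2+2\beta^{-2})}\le C\ell^2e^{-y^2/2}.$$

Hence

$$\mathbb E\big[\varphi(U_i+3)^{-1};U_i\le\beta\big]\le C\ell^2\sum_{j=0}^{\lfloor\beta\rfloor}e^{((j+4)^2-j^2)/2}\le e^{C\sqrt\ell}.$$

The $U_i$ are independent of each other and of $\theta$. So the conditional expectation of (12) given $\theta$ is at most $Ne^{C\sqrt\ell}$.

Let $\Delta_{\min}$ be the gap between the two best actions. For $A\ne A'$, the difference $\theta(A)-\theta(A')$ is normal with variance at least $\sigma_1^2$. Thus $\mathbb P(\Delta_{\min}\le y)\le C|\mathcal A|^2y$, and $\mathbb E[1/\max(\Delta_{\min},1/T)]\le C|\mathcal A|^2\ell$. The lemma follows from $|\mathcal A|\le(N+1)^K$ and

$$\Delta_t\le\frac1T+\frac{\Delta_t^2}{\max(\Delta_{\min},1/T)}.\qquad\blacksquare$$

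### D.2 Proof for Lemma 2

By Bayes' rule, $p_1(\gamma)/p_r(\gamma)$ is the likelihood ratio of the marginal law of the data to their law given $\gamma$. Conditionally on $\gamma$, it is therefore a nonnegative martingale started at one. By (3),

$$\frac{p_1(\gamma)}{p_r(\gamma)}=\Big(\frac{\det\Sigma_r}{\det\Sigma}\Big)^{1/2}e^{(Q_r-Q_1)/2}\ge e^{(Q_r-Q_1-\Gamma)/2}.$$

For $y\ge0$, Ville's inequality gives

$$\mathbb P\big(\textstyle\max_{r\le T}Q_r-Q_1-\Gamma\ge y\mid\gamma\big)\le e^{-y/2}=\mathbb P(\chi_2^2\ge y).$$

Since $Q_1$ is a function of $\gamma$ with law $\chi_d^2$, the variable $\max_rQ_r$ is stochastically dominated by $\Gamma+\chi^2_{d+2}$.

For $j\le Kn_1+1$, let $u_j$ be the $j$th round $u\le T$ with $A_u\cap D_u\ne\emptyset$, or $T$ if there is no such round. These are stopping times for $(\mathcal F_u)$, and the last equals $T$.

Take any $u\le T$ and the first $u_j\ge u$. No light item of $A$ is pulled in rounds $u,\dots,u_j-1$. So $D_u=D_{u_j}$, and $G_{i,u}=G_{i,u_j}$ for $i\in D_u$. Hence

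$$Z_A^2\le\max_j\Big(\max_{r\le u_j}Q_r+\sum_{i\in D_{u_j}}G_{i,u_j}^2\Big).$$

Given $\gamma$ and $\mathcal F_{u_j}$, the first term is known and the second is chi-squared with at most $K$ degrees of freedom. Each bracket is thus stochastically dominated by $\Gamma+\chi^2_{K+d+2}$. A union bound over $j$ proves the lemma for $z^2\ge\Gamma$. For $z^2<\Gamma$ the bound is trivial. ∎

### D.3 Proof for Lemma 3

We use $1-e^{-1/M}\ge1/(2M)\ge e^{-\delta^2/2}$.

In the first case, Slepian's inequality gives $\mathbb P(J=1)\ge1-q_L(y)\ge1-q_L(y+3\delta)$. By (5),

$$\mathbb Ee^{-J/M}\le1-e^{-\delta^2/2}\big(1-q_L(y+3\delta)\big)\le q_L(y+4\delta).$$

In the second case, put $h=(y+\sqrt\rho\|\zeta\|)/\sqrt{1-\rho}\ge0$. Given $\zeta$, $J$ is binomial with parameters $L$ and $\bar\Phi(h)$, so

$$\mathbb E[e^{-J/M}\mid\zeta]\le\big(1-e^{-\delta^2/2}\bar\Phi(h)\big)^L\le\Phi(h+\delta)^L.$$

Consequently,

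$$\mathbb Ee^{-J/M}\le\mathbb P\Big(\sqrt{1-\rho}\max_u\eta_u<y+\delta+\sqrt\rho\|\zeta\|\Big).$$

Markov's inequality gives $\mathbb P(\|\zeta\|<\delta)\ge1/2$. Hence $\mathbb P(\|\zeta\|>\delta+a)\le2\mathbb P(-\xi_1>a)$ for every real $a$: for $a\ge0$ this follows from isoperimetry, and for $a<0$ the right side exceeds one.

Conditioning on $\max_u\eta_u$, we bound the last displayed probability by $2q_L(y+2\delta)$. By (6), this is at most $q_L(y+3\delta)\le q_L(y+4\delta)$. ∎

### D.4 Proof for Lemma 4

Fix a nonempty $A\in\mathcal A$.

**Step 1: optimism makes a round productive.** For a round $u$ in epoch $k$ with $D_u\ne\emptyset$, define

$$v_u=\Sigma_{r_k}^{1/2}\sum_{i\in D_u}w_{i,u}x_i,\qquad h_u^2=\sum_{i\in D_u}s_{i,u}^2,\qquad\omega_u^2=\|v_u\|^2+h_u^2,\qquad\rho_u=\frac{\|v_u\|^2}{\omega_u^2}.$$

Since $\Sigma_{r_k}\preceq\Sigma$ and $w_{i,u}\le1$,

$$\|v_u\|^2\le\Lambda\sum_{i\in D_u}w_{i,u}^2\le\Lambda h_u^2/\sigma_1^2 .$$

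Hence $\rho_u\le\rho$.

Let $\mathbf e_u=v_u/\|v_u\|$, and let $\mathbf f_u\in\mathbb R^N$ be the unit vector with entries $s_{i,u}\mathbf 1\{i\in D_u\}/h_u$. Where these are undefined, use fixed unit vectors and $\rho_u=0$. Put

$$\eta_u=\mathbf f_u^\top(\eta_{i,u})_{i\le N},\qquad X'_u=\sqrt{\rho_u}\,\mathbf e_u^\top\zeta_k+\sqrt{1-\rho_u}\,\eta_u .$$

By Appendix A and Cauchy–Schwarz, using $r_k\le u$,

$$\tilde\theta_u(D_u)-\theta(D_u)=\omega_uX_u'-v_u^\top\Sigma_{r_k}^{-1/2}(\gamma-\hat\gamma_{r_k})-\sum_{i\in D_u}s_{i,u}G_{i,u}\ \ge\ \omega_u(X'_u-Z_A).$$

Suppose that $\mathcal E$ holds, $A^*=A$, round $u$ is early, and $X_u'\ge Z_A+1$. The left side is then at least $h_u\ge s(n_0)$. By (7), each item that is not light has $|\tilde\theta_{i,u}-\theta_i|\le3s(n_0)/(7K)$. If $A_u$ contained no light item, we would have

$$\tilde\theta_u(A_u)\le\theta(A^*)+\tfrac37s(n_0)<\theta(A^*)+\tfrac47s(n_0)\le\tilde\theta_u(A^*).$$

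This contradicts the choice of $A_u$. So round $u$ is productive.

**Step 2: one statistic per epoch.** Without changing the law of the process, we may generate $(\eta_{i,u})_i$ as

$$\eta_u\mathbf f_u+(I-\mathbf f_u\mathbf f_u^\top)\eta_u',$$

from independent standard Gaussians $\eta_u\in\mathbb R$ and $\eta'_u\in\mathbb R^N$. Let $I_k$ be the part of epoch $k$ in $[t]$, and let $L_k=|I_k|$. We may also let the algorithm draw the *packet* $(\zeta_k,(\eta_u)_{u\in I_k})$ at time $\tau_k$.

Fix an integer $z\ge0$, put $y=z+2$, and define

$$E_z=\mathcal E\cap\{A^*=A,\ t\text{ early},\ z\le Z_A<z+1\}.$$

By Step 1, on $E_z$ every round $u\le t$ with $X'_u\ge y$ is productive.

Let $J_k$ be the statistic of Lemma 3 for the $k$th packet, with $L=L_k$, $\rho'=\rho_{\tau_k}$ and $\mathbf e=\mathbf e_{\tau_k}$. We claim that, on $E_z$, $J_k$ is at most the number of productive rounds in $I_k$.

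- In the first case of Lemma 3, suppose $I_k$ has no productive round. Then no light item is pulled, so $\rho_u$ and $\mathbf e_u$ are constant on $I_k$. If $J_k=1$, some $u\in I_k$ would have $X_u'\ge y$ and would be productive. So $J_k=0$.
- In the second case, every counted round has $\eta_u>0$. Since $\rho_u\le\rho$, it satisfies $X'_u\ge\sqrt{1-\rho}\,\eta_u-\sqrt\rho\|\zeta_k\|\ge y$.

Thus $\sum_kJ_k\le M$ on $E_z$, and

$$\mathbb P(E_z)\le e\,\mathbb E\Big[\mathbf 1\{Z_A\ge z\}\prod_ke^{-J_k/M}\Big].\tag{13}$$

**Step 3: change of policy.** The statistic $J_k$ depends only on $\mathcal H_{\tau_k}$ and the $k$th packet. Let $\kappa_k$ be the average of $e^{-J_k/M}$ over the packet, with $\mathcal H_{\tau_k}$ fixed. By Lemma 3, $0<\kappa_k\le q_{L_k}(y+4\delta)$.

Consider the policy that draws the $k$th packet from the Gaussian law reweighted by $e^{-J_k/M}/\kappa_k$, and otherwise acts as Algorithm 1 does. It uses only the observed history and its own randomness, so Lemma 2 applies to it. Its law $\mathbb P'$ has density $\prod_ke^{-J_k/M}/\kappa_k$ with respect to $\mathbb P$. Therefore (13) gives

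$$\mathbb P(E_z)\le e\,F_t(z+2+4\delta)\,\mathbb P'(Z_A\ge z)\le(N\ell)^C(1+z)^Ce^{-z^2/2}F_t(z+2+4\delta).$$

**Step 4: summation.** We have $\delta\le C\sqrt{\log(N\ell)}$. For $z\le2\sqrt\ell$,

$$e^{-z^2/2}F_t(z+2+4\delta)\le\frac{e^{-z^2/2}P_t}{\bar\Phi(z+2+4\delta)}\le e^{C\sqrt{\ell\log(N\ell)}}P_t .$$

For larger $z$, use $F_t\le1$ and $\sum_{z>2\sqrt\ell}(1+z)^Ce^{-z^2/2}\le C/T$. Summing over $z$ and over the at most $(N+1)^K$ sets $A$ proves the lemma.

**Matroids.** Run the same argument with $A=\{i\}$, replacing the event "$A^*=A$ and $t$ is early" by "$i\in A^*$ and $n_t(i)<n_0$". Only Step 1 changes. The bound $\rho_u\le\rho$ now involves only $x_i^\top\Sigma x_i$, and $X'_u\ge Z_A+1$ gives $\tilde\theta_{i,u}-\theta_i\ge s(n_0)$.

If $i\in A_u$, the round is productive. Otherwise, symmetric basis exchange (Brualdi, 1969) provides $j\in A_u\setminus A^*$ such that both $A^*-i+j$ and $A_u-j+i$ are bases. The optimality of $A^*$ and $A_u$ gives $\theta_j\le\theta_i$ and $\tilde\theta_{j,u}\ge\tilde\theta_{i,u}$. Hence $\tilde\theta_{j,u}-\theta_j\ge s(n_0)$. By (7), item $j$ is light, so the round is again productive. Summing over $i$ completes the proof. ∎
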